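# A Smoothed Analysis of Benders' Algorithm for Two-Stage Stochastic Optimization Problems With Mixed Integer Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Hassanzadeh and Ralphs (2014) showed that Benders' algorithm, with dual functions taken from a single branch-and-bound tree, solves two-stage problems with mixed integer recourse in finitely many steps. We turn this into a quantitative result for problems whose first-stage variables and integer recourse variables are bounded. Suppose that $d$ first-stage variables enter the second stage, that $k$ different tree nodes can occur, and that the cuts have slope at most $\Lambda$. If the continuous part of the recourse is complete and the costs of the $d$ variables receive uniform noise of magnitude $\sigma$, the expected number of iterations to accuracy $\varepsilon$ is
$$O_d\big(k(1+k\Lambda/\sigma)^{d/2}\log(2+\sigma D/\varepsilon)\big),$$
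where $D$ bounds the diameter of the first-stage region. For exact termination, the logarithm becomes a polynomial in the encoding length. With an added projection step and noise on all first-stage costs, a weaker bound holds for discontinuous value functions without relatively complete recourse. The dependence on $\sigma$ and $\varepsilon$ is optimal for methods that use these cuts. For a fixed number of first-stage variables, we also obtain a smoothed running time, master problems included, that is polynomial in the input length and the parameters of the iteration bounds. Without noise, the problem is NP-hard with one first-stage variable and one binary recourse variable.

## 1 Introduction

The subject of this paper is the two-stage stochastic optimization problem

$$\min_{x\in\mathcal P_1}\Psi(x),\qquad \Psi(x)=c^\top x+\Xi(x),\tag{SP}$$

with *first-stage feasible region* $\mathcal P_1=\{x\in\mathbb Z_+^{r_1}\times\mathbb R_+^{n_1-r_1}\mid Ax\le b\}$. The expected recourse cost is

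$$\Xi(x)=\sum_{\omega\in\Omega}p_\omega\,\phi(h_\omega-T_\omega x),\tag{1.1}$$

and the *second-stage value function* is

$$\phi(\beta)=\min\{q^\top y\mid Wy=\beta,\ y\in\mathbb R^{n_2}_+,\ y_I\in\mathbb Z^{r_2},\ y_I\le u\},\qquad\beta\in\mathbb R^{m_2}.\tag{RV}$$

The subscripts $I$ and $C$ select the integer and the continuous recourse variables. We order the first-stage variables so that every $T_\omega$ vanishes outside its first $d\ge1$ columns, and we call the first $d$ variables *linking*.

Hassanzadeh and Ralphs (2014) solve (SP) by evaluating $\phi$ in one branch-and-bound tree, which is refined over time and keeps every dual solution found at its nodes. Their Theorem 4 states that this method terminates finitely. The proof counts the possible branchings and the extreme points and rays of a dual polyhedron. This count can be exponential even when the tree is trivial.

*Example 1.* For $x\in[0,1]$, let

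$$f_n(x)=\min\Big\{x-\sum_{l=1}^n4^{-l}v_l\ \Big|\ v_0=x,\ \ 0\le v_l\le\min\{2v_{l-1},\,2-2v_{l-1}\}\ \ (1\le l\le n)\Big\}.$$

This linear program (LP) has $O(n)$ constraints, and $f_n$ is the piecewise linear interpolant of $x^2$ at the multiples of $2^{-n}$ (Yarotsky, 2017; Beach et al., 2022). One node can therefore contribute $2^n$ different cuts. ■

With continuous recourse, convexity allows a suitable method to avoid most of these cuts. We show that one binary recourse variable removes this advantage in the worst case, and that a small random perturbation of $c$ restores it. The following assumptions hold throughout.

**A1** $W$ has full row rank, and $W_C^\top\pi\le q_C$ for some $\pi$.

**A2** The polyhedron $\{x\ge0\mid Ax\le b\}$ is bounded, and $u\in\mathbb Z_+^{r_2}$.

**A3** There are $N<\infty$ scenarios, all of positive probability, and all data other than $c$ are rational.

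Relatively complete recourse is not assumed. Our sharpest bound uses one further condition, which we always invoke explicitly.

**CR** The continuous recourse is complete: $\{W_Cy_C\mid y_C\ge0\}=\mathbb R^{m_2}$.

Condition CR holds whenever feasibility is enforced by penalized artificial variables of both signs.

In the *perturbed model*, a rational vector $\bar c$ and a rational number $\sigma>0$ are given, and

$$c=\bar c+(\xi,0),\qquad \xi\text{ uniformly distributed on }Q=[-\sigma,\sigma]^d.\tag{1.2}$$

Nothing else is perturbed, and the algorithm must solve the instance with cost $c$.

Let $k$ be the number of tree nodes that can occur and $\Lambda$ the largest slope of a cut. Both are defined in Section 3. Let $D>0$ bound the diameter of the projection of $\mathcal P_1$ on the linking variables. We prove the following.

- Under CR, the algorithm of Hassanzadeh and Ralphs reaches accuracy $\varepsilon$ in $O_d(k(1+k\Lambda/\sigma)^{d/2}\log(2+\sigma D/\varepsilon))$ expected iterations. None of $N$, $m_2$, $n_2$ and $n_1$ appears in this bound. We also bound the iterations needed for exact termination, and those needed in the worst case (Theorem 3).
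- Without CR, but with $d=n_1$ and an added projection step, the dependence on $\varepsilon$ remains logarithmic. For fixed $d$, the bound is then also polynomial in $N$, in $\|\bar c\|/\sigma$ and in the number of first-stage integer assignments (Theorem 4).
- For fixed $d$ and $r_1$, these bounds yield a smoothed running time that is polynomial in the input length and the same parameters (Theorem 5).
- The unperturbed problem is NP-hard under CR with $n_1=1$, $k=3$ and $\Lambda\le1$ (Theorem 1). The factor $\sigma^{-d/2}\log(\sigma/\varepsilon)$ cannot be improved by any other choice of trial points (Theorem 6).

The parameters $k$ and $\Lambda/\sigma$ need not be polynomial in the input length. The first is polynomial if, for example, the integer recourse consists of logarithmically many binary variables.

Section 2 discusses earlier work. Section 3 describes the convex functions from which $\phi$ is built and proves the hardness result. Section 4 bounds the number of tangents needed to approximate a convex function near the optimum of a perturbed problem. Section 5 states and analyzes the algorithm, and Section 6 concludes.

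Norms are Euclidean unless marked otherwise. The symbol $C_d$ denotes a constant that depends only on $d$ and may change between occurrences.

## 2 Related Work

Many decomposition methods for integer recourse owe their finite convergence to a discrete structure in one stage. Laporte and Louveaux (1993) and Sen and Sherali (2006) use binary first-stage variables. Carøe and Tind (1998) and Ahmed et al. (2004) use pure integer recourse, and the recent lattice cuts of Qu et al. (2026) use bounded integer states. Hassanzadeh and Ralphs (2014) allow mixed integer variables in both stages by means of the dual functions of Wolsey (1981). Bolusani and Ralphs (2021) place that method in a more general framework.

Other methods for the general mixed integer case have appeared since. The scaled cuts of van der Laan and Romeijnders (2024) recover the convex envelope of $\Xi$ in the limit. Ahmed et al. (2022), Zhang and Sun (2022), Deng and Xie (2024) and Zhang and Jiang (2026) use nonlinear cuts or regularizers. Zhang and Sun bound the number of iterations by a quantity of order $\varepsilon^{-d}$ under exact Lipschitz regularization. At the price of a factor polynomial in $k$, we obtain $\varepsilon^{-d/2}$ in the worst case and $\log(1/\varepsilon)$ in the perturbed model. Table 2.1 summarizes these guarantees.

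| | Setting | Guarantee for fixed $d$ |
|---|---|---|
| Hassanzadeh and Ralphs (2014) | relatively complete recourse | finite termination |
| van der Laan and Romeijnders (2024) | scaled linear cuts | convergence in the limit |
| Zhang and Sun (2022) | exact Lipschitz regularization | $O(\varepsilon^{-d})$ iterations |
| Theorem 3 | CR, any $c$ | $O(\varepsilon^{-d/2})$ iterations |
| Theorem 3 | CR, perturbed $c$ | $O(\log(1/\varepsilon))$ expected iterations |
| Theorem 4 | $d=n_1$, perturbed $c$ | $O(\log(1/\varepsilon))$ expected iterations |

Table 2.1: Guarantees with mixed integer variables in both stages. Only the dependence on $\varepsilon$ is shown.

Exact polynomial algorithms are known when the scenario blocks have a fixed number of rows or columns and bounded entries. See Brand et al. (2021) for mixed integer problems, and Eisenbrand and Rothvoss (2025) and Ligthart (2026) for pure integer problems. Here the continuous part of a block may have any size. Hardness with a single first-stage variable is familiar from simultaneous Diophantine approximation (Lagarias, 1985), where the integer variables have large ranges. Our reduction uses one binary variable and a variant of the sawtooth construction in Example 1.

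Smoothed analysis is due to Spielman and Teng (2004). Beier and Vöcking (2006) and Röglin and Vöcking (2007) apply it to integer optimization by showing that noise separates the best solution from the second best. That argument does not apply to continuous first-stage variables, because candidate solutions can be exponentially close to one another.

Counting near-optimal points at each scale is a standard technique in global optimization (Du and Kearfott, 1994; Munos, 2011), where logarithmic bounds follow from smoothness and growth assumptions. We need a bound that holds without such assumptions. Its proof adapts two ideas from convex geometry: the covering of caps by disjoint central regions (Ewald et al., 1970; Bárány and Larman, 1988), and the approximation argument of Dudley (1974) and Bronshtein and Ivanov (1975). To our knowledge, no bound logarithmic in $1/\varepsilon$ and independent of the number of dual extreme points was known in the present setting.

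## 3 Value Function Structure

A node $t$ of a branch-and-bound tree is a nonempty box $l^t\le y_I\le u^t$ with integer bounds. We write $\phi^t$ for the value function of its LP relaxation. Let $\mathcal N$ be a set of boxes, independent of $\xi$, that contains every node the algorithm can create, and put $k=|\mathcal N|$. One may always take $k\le\prod_i(u_i+1)^2$, and $k\le3^{r_2}$ for binary variables.

All nodes share the dual polyhedron

$$\mathcal D=\{\nu=(\pi,\underline\pi,\bar\pi)\mid W_I^\top\pi+\underline\pi-\bar\pi=q_I,\ W_C^\top\pi\le q_C,\ \underline\pi,\bar\pi\ge0\},$$

which is nonempty and pointed by A1. Put

$$a^\nu_{\omega,t}(x)=\pi^\top(h_\omega-T_\omega x)+\underline\pi^\top l^t-\bar\pi^\top u^t,$$

and define

$$\begin{aligned}f_{\omega,t}(x)&=\max\{a^\nu_{\omega,t}(x)\mid \nu\text{ a vertex of }\mathcal D\},\\ \mathcal C_{\omega,t}&=\{x\mid a^\nu_{\omega,t}(x)\le0\text{ for every extreme ray }\nu\text{ of }\mathcal D\}.\end{aligned}\tag{3.1}$$

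By LP duality, $\phi^t(h_\omega-T_\omega x)$ equals $f_{\omega,t}(x)$ on $\mathcal C_{\omega,t}$ and $+\infty$ elsewhere. Under CR, each $\mathcal C_{\omega,t}$ is the whole space.

The functions $f_{\omega,t}$ depend only on the linking variables, so we also regard them as functions on $\mathbb R^d$. They are convex and $\Lambda$-Lipschitz, where

$$\Lambda=\max\{\|T_\omega^\top\pi\|\mid\omega\in\Omega,\ (\pi,\underline\pi,\bar\pi)\text{ a vertex of }\mathcal D\}.\tag{3.2}$$

For instance, if every row has artificial variables of both signs with cost $\rho$, then $\Lambda\le\rho\max_\omega\sum_{i,j}|(T_\omega)_{ij}|$.

With one binary recourse variable and CR, the function $\Xi$ is an average of minima of two convex functions. Minimizing such a function is already hard on an interval.

**Theorem 1** *Problem (SP) is NP-hard even if $\mathcal P_1=[0,1]$, the only integer recourse variable is binary, CR holds, and $|c|,\Lambda\le1$.*

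**Proof.** Take a 3-SAT formula with variables indexed by $0,\dots,n-1$. For $v\in\mathbb R^{n+1}$, give the two literals of variable $l$ the values $v_l$ and $1-v_l$. Let $H(v)$ be the maximum of the following affine functions:

- $v_l-1$, for $0\le l\le n$;
- $4/5$ minus the sum of the three literal values, for each clause.

Let $\tau(s)=\min\{5s,5-5s\}$. For $x\in[0,1]$, put $g_0=x$ and $g_{l+1}=\tau(g_l)$, and write $g=(g_0,\dots,g_n)$. Note that $|g_l|\le5^l$.

The formula is satisfiable if and only if $H(g)\le0$ for some $x\in[0,1]$. Indeed, if $H(g)\le0$, then all $g_l$ lie in $[0,1]$, and hence $g_l\in[0,1/5]\cup[4/5,1]$ for $l<n$. Every clause then has a literal of value at least $4/5$. Conversely, given a satisfying assignment, set $g_n=0$ and work backward, taking $g_l=1-g_{l+1}/5$ for a true variable and $g_l=g_{l+1}/5$ for a false one.

Let $R=5^{n+2}$. The second-stage problem has parameters $\beta_0,\dots,\beta_n,\alpha,\alpha'$ and reads

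$$\begin{aligned}\min\ &-\sum_{l=0}^n20^{n+1-l}v_l+\max\{0,\ H(v)-\alpha\}\\&\quad+\max\{-R,\ 5v_n-Rz-\alpha',\ 5-5v_n-R(1-z)-\alpha'\}\\ \text{s.t. }&v_0\le\beta_0,\quad v_l\le\beta_l+\tau(v_{l-1})\ \ (1\le l\le n),\quad v\in\mathbb R^{n+1},\ z\in\{0,1\}.\end{aligned}$$

After introducing epigraph and slack variables and splitting the free variables, this has the form (RV). The parameters occur only on the right-hand side, and CR holds.

Let $v^*$ satisfy the constraints on $v$ with equality. We claim that $v^*$ is optimal for each $z$. For a feasible $v$, put $e=v^*-v$ and $e_{-1}=0$. Since $\tau$ is 5-Lipschitz, $e_l\ge-5|e_{l-1}|$, and so $e_l\ge|e_l|-10|e_{l-1}|$. Therefore

$$\sum_{l=0}^n20^{n+1-l}e_l\ge10\sum_{l=0}^n|e_l|.$$

The two maxima together change by at most $8\|e\|_\infty$ between $v^*$ and $v$. This proves the claim. In particular the optimal value is finite, so A1 holds.

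We use scenarios $0,\dots,n$. In scenario $i$, we set $\beta_{n-i}=x$ and all other $\beta_l$ to zero. We take $(\alpha,\alpha')=(R,0)$ for $i<n$ and $(\alpha,\alpha')=(0,2R)$ for $i=n$. Since $\tau(0)=0$, we have $v^*=(0,\dots,0,g_0,\dots,g_i)$. The recourse costs are thus

$$\phi_i=g_{i+1}-\sum_{j=0}^i20^{i+1-j}g_j\quad(i<n),\qquad \phi_n=\max\{0,H(g)\}-R-\sum_{j=0}^n20^{n+1-j}g_j.$$

Put $\mu_n=1$ and $\mu_{j-1}=\sum_{i=j}^n20^{i+1-j}\mu_i$ for $j=n,\dots,0$. These are positive integers with $O(n)$ bits. They cancel the coefficient of each $g_j$, so

$$\mu_{-1}x+\sum_{i=0}^n\mu_i\phi_i=\max\{0,H(g)\}-R.$$

Dividing by $\sum_{i=0}^n\mu_i$ gives an instance of (SP) whose optimal value decides the formula. Multiplying $c$ and $q$ by a small positive number of polynomial encoding length gives $|c|,\Lambda\le1$. ■

## 4 Lower Approximation of the Node Value Functions

The algorithm approximates the functions $f_{\omega,t}$ by tangents. It continues only when earlier tangents are inaccurate at the new trial point, and that point is suboptimal by no more than the inaccuracy. In this section we bound the length of any sequence with these two properties.

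For a convex function $F:\mathbb R^d\to\mathbb R$ with conjugate $F^*$, write

$$B_F(z;x,g)=F(z)-F(x)-g^\top(z-x),\qquad \Delta_F(x,g)=F(x)+F^*(g)-g^\top x\ge0.$$

The $\eta$-subdifferential is $\partial_\eta F(x)=\{g\mid\Delta_F(x,g)\le\eta\}$, and $\partial F=\partial_0F$. We use three elementary facts:

$$\Delta_F(z,g)=\Delta_F(x,g)+B_F(z;x,g),\tag{4.1}$$

$$\partial_\eta F_1(x)+\partial F_2(x)\subseteq\partial_\eta(F_1+F_2)(x),\tag{4.2}$$

$$\partial_{a\eta}F(x)\subseteq g_0+a\big(\partial_\eta F(x)-g_0\big)\qquad\text{for }a\ge1,\ g_0\in\partial F(x).\tag{4.3}$$

The last holds because $\Delta_F(x,\cdot)$ is convex and vanishes at $g_0$.

**Definition 1** A sequence of pairs $(x^i,g^i)$ with $g^i\in\partial G(x^i)$ is *$\eta$-separated* for the convex function $G$ if $B_G(x^j;x^i,g^i)\ge\eta$ whenever $i<j$.

The first lemma is an affine-invariant form of the Dudley–Bronshtein–Ivanov argument. It uses the parametrization of a monotone graph due to Minty (1962).

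**Lemma 1** *Let $\eta,\rho>0$. If an $\eta$-separated sequence satisfies $B_G(x^j;x^i,g^i)\le\rho\eta$ for all $i,j$, then it has at most $(1+\sqrt{8d\rho})^d$ terms.*

**Proof.** It suffices to consider a finite sequence with at least two terms. Write $B_{ji}=B_G(x^j;x^i,g^i)\in[0,\rho\eta]$. Expansion gives

$$(g^i-g^1)^\top(x^j-x^1)=B_{j1}+B_{1i}-B_{ji},\qquad(g^i-g^j)^\top(x^i-x^j)=B_{ij}+B_{ji}.$$

Among the vectors $x^j-x^1$, choose a basis of their span that has maximum volume, and let $d'\le d$ be its size. By Cramer's rule, the coordinate vector $\alpha^i$ of $x^i-x^1$ lies in $[-1,1]^{d'}$. Let $\gamma^i$ list the inner products of $(g^i-g^1)/(2\rho\eta)$ with the basis vectors. The first identity gives $\gamma^i\in[-1,1]^{d'}$. The second gives, for $i\ne j$,

$$\|(\alpha^i+\gamma^i)-(\alpha^j+\gamma^j)\|^2\ge4(\gamma^i-\gamma^j)^\top(\alpha^i-\alpha^j)\ge2/\rho.$$

The points $\alpha^i+\gamma^i$ lie in a ball of radius $2\sqrt d$ and are at least $\sqrt{2/\rho}$ apart. Comparing volumes proves the bound. ■

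The next lemma covers a bounded set by regions on which one convex function is nearly affine. There may be many regions, but the approximate slopes that a second convex function takes on them have bounded total volume.

**Lemma 2** *Let $\psi$ and $G$ be convex and $\lambda$-Lipschitz on $\mathbb R^d$, with $\lambda>0$. Let $\mathcal X$ be bounded and $\eta>0$. There are finitely many sets $Z_i$ covering $\mathcal X$, and compact convex sets $Y_i$, such that*

1. *$B_G(x';x,g)\le(4d+5)^2\eta$ for all $x,x'\in Z_i$ and $g\in\partial G(x)$;*
2. *$\partial_\eta\psi(x)\subseteq Y_i$ for all $x\in Z_i$;*
3. *$\sum_i\operatorname{vol}Y_i\le C_d\lambda^d$.*

**Proof.** Put $\Phi=\psi+G+\lambda\|\cdot\|$, $E(x)=\partial_\eta\Phi(x)$ and $a=4d+4$. Each $E(x)$ is compact and convex and lies in the ball of radius $3\lambda$ about the origin. By (4.2), it contains a translate of

$$\{g\mid\|g\|\le\lambda,\ \lambda\|x\|-g^\top x\le\eta\}.$$

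Its volume is therefore bounded away from zero for $x\in\mathcal X$. Let $E'(x)$ be obtained by shrinking $E(x)$ by the factor $1/2$ about its centroid. We first show that

$$E'(x)\cap E(x')\ne\emptyset\quad\Longrightarrow\quad E(x)\subseteq\partial_{a\eta}\Phi(x').\tag{4.4}$$

By the classical centroid inequality, a nonnegative affine function on a convex body in $\mathbb R^d$ is at most $d+1$ times its value at the centroid. A nonnegative affine function on $E(x)$ is thus at most $2d+2$ times its value at any point of $E'(x)$.

Apply this to the affine function $g\mapsto B_\Phi(x';x,g)+\eta$. By (4.1), it is at least $\Delta_\Phi(x',g)\ge0$ on $E(x)$, and it is at most $2\eta$ on $E'(x)\cap E(x')$. Hence $\Delta_\Phi(x',g)\le a\eta$ on $E(x)$, which is (4.4).

Choose a maximal family of points $z_i\in\mathcal X$ whose sets $E'(z_i)$ are pairwise disjoint. It is finite because of the lower bound on the volumes. Define

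$$Z_i=\{x\in\mathcal X\mid E'(x)\cap E'(z_i)\ne\emptyset\},\qquad Y_i=\partial_{(a+1)\eta}\psi(z_i).$$

By maximality, the sets $Z_i$ cover $\mathcal X$. By (4.4),

$$E(x)\subseteq\partial_{a\eta}\Phi(z_i)\quad\text{and}\quad E(z_i)\subseteq\partial_{a\eta}\Phi(x)\qquad\text{for all }x\in Z_i.\tag{4.5}$$

*Part 1.* Let $x,x'\in Z_i$ and $g\in\partial G(x)$. Add to $g$ subgradients at $x$ of the other two summands of $\Phi$, obtaining $\tilde g\in\partial\Phi(x)$. Their tangent errors are nonnegative, so

$$B_G(x';x,g)\le B_\Phi(x';x,\tilde g)=\Delta_\Phi(x',\tilde g).$$

By (4.5) and (4.3), $\tilde g=ag_1-(a-1)g_0$ for some $g_0,g_1\in E(z_i)$. By (4.5) and (4.1), the affine function $B_\Phi(x';z_i,\cdot)$ takes values in $[-\eta,a\eta]$ on $E(z_i)$. Consequently,

$$\Delta_\Phi(x',\tilde g)=\Delta_\Phi(z_i,\tilde g)+B_\Phi(x';z_i,\tilde g)\le a\eta+a^2\eta+(a-1)\eta\le(a+1)^2\eta.$$

*Part 2.* Let $x\in Z_i$ and $g\in\partial_\eta\psi(x)$, and take $g'\in\partial(G+\lambda\|\cdot\|)(x)$. Then $g+g'\in E(x)$, so

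$$B_\psi(z_i;x,g)\le B_\Phi(z_i;x,g+g')\le\Delta_\Phi(z_i,g+g')\le a\eta.$$

By (4.1), $\Delta_\psi(z_i,g)\le(a+1)\eta$, that is, $g\in Y_i$.

*Part 3.* By (4.2) and (4.3),

$$\operatorname{vol}Y_i\le(a+1)^d\operatorname{vol}E(z_i)=(2a+2)^d\operatorname{vol}E'(z_i).$$

The sets $E'(z_i)$ are disjoint subsets of a ball of radius $3\lambda$, so summation gives the claim. ■

Now let $\Theta:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be bounded below, with nonempty bounded domain. It need not be convex or continuous. Put $v(\xi)=\inf_x\{\Theta(x)+\xi^\top x\}$. We call a point *$\eta$-good for $\xi$* if it lies within distance $\eta/\sigma$ of some $\bar x$ with

$$\Theta(\bar x)+\xi^\top\bar x\le v(\xi)+\eta.$$

**Theorem 2** *Let $G:\mathbb R^d\to\mathbb R$ be convex and $\lambda$-Lipschitz, and let $\eta>0$. There is a measurable function $P$ on $Q$ such that every $\eta$-separated sequence for $G$ whose points are $\eta$-good for $\xi$ has at most $P(\xi)$ terms, and*

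$$\mathbb E\,P(\xi)\le C_d(1+\lambda/\sigma)^{d/2}$$

*for $\xi$ uniform on $Q$. The bound does not depend on $\Theta$ or $\eta$.*

**Proof.** Define $\psi(x)=\sup_{\xi\in Q}\{v(\xi)-\xi^\top x\}$. This function is convex and $\sqrt d\,\sigma$-Lipschitz. It satisfies $\psi\le\Theta$, and $\psi^*(-\xi)\le-v(\xi)$ for $\xi\in Q$. If $x$ is $\eta$-good for $\xi$ with witness $\bar x$, then

$$\psi(x)+\xi^\top x\le\Theta(\bar x)+\xi^\top\bar x+2\sqrt d\,\sigma\|x-\bar x\|\le v(\xi)+\eta',\qquad\eta'=(1+2\sqrt d)\eta.$$

Hence $-\xi\in\partial_{\eta'}\psi(x)$.

Let $\vartheta=1+\lambda/\sigma$, and let $\mathcal X$ consist of the points within distance $\eta/\sigma$ of the domain of $\Theta$. Apply Lemma 2 to $\psi$ and $G/\vartheta$, with Lipschitz constant $\sqrt d\,\sigma$ and tolerance $\eta'$.

By part 1 and Lemma 1, each $Z_i$ contains at most $C_d\vartheta^{d/2}$ terms of an $\eta$-separated sequence for $G$. By part 2, it contains an $\eta$-good point only if $-\xi\in Y_i$. We may therefore take

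$$P(\xi)=C_d\vartheta^{d/2}\,\big|\{i\mid-\xi\in Y_i\}\big|.$$

By part 3, the expectation of the last factor is at most $(2\sigma)^{-d}\sum_i\operatorname{vol}Y_i\le C_d$. ■

**Corollary 1** *Fix $\Theta$ and $G$ as above, and let $\varepsilon>0$. For each $\xi\in Q$, consider a sequence $(x^i,g^i,e_i)$ with $g^i\in\partial G(x^i)$ and $e_i\ge\varepsilon$, whose points have mutual distances at most $D$, and such that*

$$B_G(x^j;x^i,g^i)\ge e_j\qquad\text{for all }i<j.\tag{4.6}$$

*Its length is at most $C_d(1+\lambda D/\varepsilon)^{d/2}$. If in addition each $x^i$ is $e_i$-good for $\xi$, its length is bounded by a random variable of expectation at most*

$$C_d(1+\lambda/\sigma)^{d/2}\log(2+\sigma D/\varepsilon).$$

**Proof.** All tangent errors between points of the sequence are at most $2\lambda D$, so Lemma 1 gives the first bound. The same argument bounds the number of terms with $e_i>\sigma D$ by $C_d(1+\lambda/\sigma)^{d/2}$.

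Group the remaining terms by the intervals $e_i\in(\eta/2,\eta]$, where $\eta=2^{-m}\sigma D\ge\varepsilon$ and $m\in\mathbb Z_+$. Each group consists of $\eta$-good points and, after doubling the subgradients, is $\eta$-separated for $2G$. Apply Theorem 2 to each group and sum. ■

## 5 The Algorithm

Each node stores a nonempty set of vertices of $\mathcal D$ and a set of extreme rays. Children inherit both sets. Restricting (3.1) to the vectors stored at the start of iteration $s$ gives functions $f^s_{\omega,t}\le f_{\omega,t}$ and polyhedra $\mathcal C^s_{\omega,t}\supseteq\mathcal C_{\omega,t}$. The master problem selects one leaf for each scenario:

$$\begin{aligned}\Gamma^s=\min\ &c^\top x+\sum_{\omega\in\Omega}p_\omega\theta_\omega\\ \text{s.t. }&\theta_\omega\ge f^s_{\omega,t_\omega}(x),\quad x\in\mathcal C^s_{\omega,t_\omega},\quad t_\omega\text{ a leaf}&&\forall\omega\in\Omega,\\&x\in\mathcal P_1.\end{aligned}\tag{MP}$$

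We always take an optimal solution that is a vertex of the LP obtained by fixing the selected leaves and the integer components of $x$. A *slice* is a polytope obtained from $\{x\ge0\mid Ax\le b\}$ by fixing those components at integer values.

**Benders' Algorithm With Tolerance $\varepsilon\ge0$**

**Step 0. Initialize.** Create the root, store any vertex of $\mathcal D$ there, and set $s=1$.

**Step 1. Solve the master problem.** If (MP) is infeasible, stop and report infeasibility. Otherwise obtain $x^s$ and leaves $t^s_\omega$.

**Step 2. Project.** Let $\mathcal F^s$ be the intersection of the slice containing $x^s$ with the sets $\mathcal C_{\omega,t^s_\omega}$, $\omega\in\Omega$. It is described by the inequalities of the slice and those in (3.1).

a) If $x^s\in\mathcal F^s$, put $\bar x^s=x^s$.

b) If $\mathcal F^s=\emptyset$, select at most $n_1+1$ of its inequalities that are inconsistent. Store the corresponding rays at their leaves, increase $s$, and go to Step 1.

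c) Otherwise, let $\bar x^s$ be the point of $\mathcal F^s$ nearest to $x^s$. Select at most $n_1$ of its inequalities that imply

$$(x^s-\bar x^s)^\top(x-\bar x^s)\le0,\tag{5.1}$$

and store the corresponding rays at their leaves.

**Step 3. Update the lower approximation.**

a) For each $\omega$, evaluate $\phi(h_\omega-T_\omega\bar x^s)$ by solving all leaf LPs to optimality and then continuing branch and bound on the integer variables. Store an optimal dual vertex for every feasible LP. Extreme rays certifying infeasibility may also be stored.

b) If $\Psi(\bar x^s)-\Gamma^s\le\varepsilon$, return $\bar x^s$. Otherwise increase $s$ and go to Step 1.

The selections in Step 2 exist by Farkas' lemma and Carathéodory's theorem. Under CR, case (a) always applies. The method is then that of Hassanzadeh and Ralphs (2014), apart from the initialization and the tolerance. The next example shows why Step 2 treats the scenarios together when CR fails.

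*Example 2.* Suppose that two selected leaves are feasible on $\{x_2\ge0\}$ and on $\{x_2\le-\alpha x_1\}$, where $\alpha>0$ is small. The point $(1,0)$ is within distance $\alpha$ of each set, but at distance $1$ from their intersection. Small violations in the individual scenarios therefore do not imply that a feasible point is near. Step 2 finds the pair of inequalities that implies $x_1\le0$. ■

Call an iteration *regular* if it reaches Step 3, does not branch and does not stop. Put

$$\delta_s=\|x^s-\bar x^s\|,\qquad e^s_{\omega,t}=f_{\omega,t}(\bar x^s)-f^s_{\omega,t}(\bar x^s)\ge0.$$

Let $\ell$ be the largest encoding length of $(A,b,\bar c,\sigma,W,q,u,h_\omega,T_\omega)$ over single scenarios $\omega$. By A2, we may take $D\le2^{\operatorname{poly}(\ell)}$ when bounding the iterations needed for exact termination.

**Lemma 3** *For every $c$ and $\varepsilon\ge0$, the algorithm terminates, and it either returns an $\varepsilon$-optimal solution or correctly reports infeasibility. In a regular iteration,*

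$$\varepsilon<\Psi(\bar x^s)-\Gamma^s\le(\|c\|+\Lambda)\delta_s+\sum_{\omega\in\Omega}p_\omega e^s_{\omega,t^s_\omega}.\tag{5.2}$$

*Each of $\delta_s$ and $e^s_{\omega,t}$ is either zero or at least $2^{-\operatorname{poly}(\ell)}$, whatever the value of $c$.*

**Proof.** The leaves cover all integer assignments, so $\Gamma^s$ is at most the optimal value of (SP). The output is therefore correct.

If Step 3 does not branch, every leaf bound is at least the optimal value of the subproblem. Since $\bar x^s\in\mathcal F^s$, it follows that

$$\phi(h_\omega-T_\omega\bar x^s)\le f_{\omega,t^s_\omega}(\bar x^s)\le f^s_{\omega,t^s_\omega}(x^s)+\Lambda\delta_s+e^s_{\omega,t^s_\omega}.$$

Averaging over $\omega$ and adding $c^\top\bar x^s\le c^\top x^s+\|c\|\delta_s$ gives (5.2).

If $x^s\notin\mathcal F^s$, the selected inequalities exclude $x^s$, so some leaf receives a new ray. If $x^s\in\mathcal F^s$ in a regular iteration, (5.2) shows that some leaf receives a new vertex. At most $k$ iterations branch, and $\mathcal D$ has finitely many vertices and extreme rays. Hence the algorithm terminates.

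At the vertex chosen in Step 1, each $\theta_\omega$ occurs in a tight constraint. Eliminating these variables shows that $x^s$ is determined by $n_1$ equations. Each comes from the slice, from a ray, or from equating two affine pieces of one scenario. Each has encoding length $\operatorname{poly}(\ell)$, and hence so does $x^s$.

The same holds for $\bar x^s$, because it is the projection of $x^s$ on the affine hull of a face of $\mathcal F^s$. Thus $\delta_s^2$ and $e^s_{\omega,t}$ are rational numbers of encoding length $\operatorname{poly}(\ell)$. ■

We can now state the main result. Write $p_{\min}=\min_\omega p_\omega$.

**Theorem 3** *Suppose that A1–A3 and CR hold.*

1. *For every $c$ and $\varepsilon>0$, the number of iterations is at most $C_d\,k(1+k\Lambda D/\varepsilon)^{d/2}$.*
2. *In the perturbed model with $\varepsilon>0$, the expected number of iterations is at most*
$$C_d\,k\Big(1+\frac{k\Lambda}{\sigma}\Big)^{d/2}\log\Big(2+\frac{\sigma D}{\varepsilon}\Big).$$
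3. *In the perturbed model with $\varepsilon=0$, the algorithm returns an exact optimum after an expected number of iterations at most*
$$C_d\,k\Big(1+\frac{k\Lambda}{\sigma}\Big)^{d/2}\Big(\operatorname{poly}(\ell)+\log\frac1{p_{\min}}\Big).$$

**Proof.** All but at most $k+1$ iterations are regular, and $\bar x^s=x^s$ throughout. Let $\chi^s\in\mathbb R^d$ be the linking part of $x^s$. Define

$$\Theta(\chi)=\inf\{\bar c^\top x+\Xi(x)\mid x\in\mathcal P_1\text{ has linking part }\chi\},\qquad G_t=k\sum_{\omega\in\Omega}p_\omega f_{\omega,t}\quad(t\in\mathcal N).$$

These functions do not depend on $\xi$. We may assume $\mathcal P_1\neq\emptyset$, so $\Theta$ is bounded below and has nonempty bounded domain. Each $G_t$ is convex and $k\Lambda$-Lipschitz.

For a regular iteration, put $e_s=\sum_\omega p_\omega e^s_{\omega,t^s_\omega}$. By (5.2), $e_s>\varepsilon$. Since $\Gamma^s\le v(\xi)$, the same inequality shows that $\chi^s$ is $e_s$-good for $\xi$. Moreover,

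$$e_s\le\sum_{t\text{ a leaf}}\ \sum_{\omega\in\Omega}p_\omega e^s_{\omega,t},$$

so some leaf $t$ satisfies $k\sum_\omega p_\omega e^s_{\omega,t}\ge e_s$. Charge the iteration to such a leaf.

Suppose that iterations $s<s'$ are both charged to $t$. In iteration $s$, the algorithm stored at $t$ a tangent to $f_{\omega,t}$ at $\chi^s$ for every $\omega$. Summing the slopes of these tangents with weights $kp_\omega$ gives a vector $g^s\in\partial G_t(\chi^s)$. Each $f^{s'}_{\omega,t}$ is at least the corresponding tangent, and therefore

$$B_{G_t}(\chi^{s'};\chi^s,g^s)\ge k\sum_{\omega\in\Omega}p_\omega e^{s'}_{\omega,t}\ge e_{s'}.$$

The iterations charged to $t$ thus satisfy (4.6). Applying Corollary 1 and summing over $t\in\mathcal N$ proves parts 1 and 2.

If $\varepsilon=0$, Lemma 3 gives $e_s\ge p_{\min}2^{-\operatorname{poly}(\ell)}$ in every regular iteration. Using this number as the threshold in Corollary 1 proves part 3. ■

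Without CR, the function $\Xi$ may be discontinuous and may take the value $+\infty$. We handle this by applying Corollary 1 to distance functions as well. Let $k_1$ be the number of nonempty slices, so that $k_1\le1$ for a continuous first stage. Put

$$M=Nk+k_1,\qquad\bar\Lambda=\Lambda+\|\bar c\|+\sqrt d\,\sigma.$$

**Theorem 4** *Suppose that A1–A3 hold and $d=n_1$. In the perturbed model with $\varepsilon>0$, the expected number of iterations is at most*

$$C_d\,M^{d+1}(\bar\Lambda/\sigma)^{d/2}\log(2+\sigma D/\varepsilon).$$

*For $\varepsilon=0$, the same bound holds with $\operatorname{poly}(\ell)$ in place of the logarithm.*

**Proof.** Give distinct labels to the nonempty slices and to the pairs $(\omega,t)\in\Omega\times\mathcal N$. There are $M$ labels, and each names a polyhedron. In Step 2(b) or 2(c), let $J_s$ be the set of labels from which the selected inequalities come. If $s<s'$ and $J_s=J_{s'}$, then those polyhedra are selected again in iteration $s'$. Hence $x^{s'}$ satisfies all the inequalities selected in iteration $s$.

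It follows that two iterations ending in Step 2(b) cannot have the same label set. There are thus at most $M^{d+1}$ such iterations. Apart from these, at most $k+1$ iterations are not regular.

Let $\Theta$ equal $\bar c^\top x+\Xi(x)$ on $\mathcal P_1$ and $+\infty$ elsewhere. It is bounded below by A1 and A2. If its domain is empty, (5.2) rules out regular iterations, and we are done. Otherwise, for a regular iteration, put

$$e_s=2\max\Big\{\bar\Lambda\delta_s,\ \max_{\omega}e^s_{\omega,t^s_\omega}\Big\}.$$

By (5.2), $e_s>\varepsilon$ and $\Psi(\bar x^s)\le v(\xi)+e_s$. Also $\delta_s\le e_s/\sigma$. Both $\bar x^s$ and $x^s$ are therefore $e_s$-good for $\xi$. We consider two cases.

1. If $e_s=2e^s_{\omega,t^s_\omega}$ for some $\omega$, charge the iteration to $(\omega,t^s_\omega)$. The LP of this leaf is feasible at $\bar x^s$, so a tangent at $\bar x^s$ is stored. As in the proof of Theorem 3, the points $\bar x^s$ charged to a pair $(\omega,t)$ satisfy (4.6) for $G=2f_{\omega,t}$.

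2. Otherwise $e_s=2\bar\Lambda\delta_s>0$, and we charge the iteration to $J=J_s$. Let $\mathcal F_J$ be the intersection of the polyhedra labeled by $J$, and put $G=2\bar\Lambda\operatorname{dist}(\cdot,\mathcal F_J)$. The set $\mathcal F_J$ contains $\bar x^s$ and lies in the half-space (5.1). Hence $G(x^s)=e_s$, and
$$x\mapsto\frac{2\bar\Lambda}{\delta_s}(x^s-\bar x^s)^\top(x-\bar x^s)$$
is a tangent to $G$ at $x^s$. At a later point $x^{s'}$ charged to $J$, this tangent is nonpositive, while $G(x^{s'})=e_{s'}$. The points $x^s$ charged to $J$ thus satisfy (4.6).

The two cases involve at most $M+M^d$ functions $G$. They are convex, $2\bar\Lambda$-Lipschitz and independent of $\xi$. Summing the bounds of Corollary 1 proves the first claim. For $\varepsilon=0$, Lemma 3 gives $e_s\ge2^{-\operatorname{poly}(\ell)}$, and we use this threshold instead. ■

The next result accounts for the work within the iterations. Its form, a polynomial bound that holds with high probability, follows Beier and Vöcking (2006). Let $L$ be the encoding length of the whole unperturbed instance together with $\sigma$.

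**Theorem 5** *Fix $d$ and $r_1$, and use a branching rule that runs in polynomial time. Round $\xi$ to a sufficiently fine grid in $Q$, using $\operatorname{poly}(L)$ bits. With $\varepsilon=0$, the algorithm always solves the resulting instance exactly. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$, its running time is polynomial in*

- *$L$, $k$, $\Lambda/\sigma$ and $1/\alpha$, under the assumptions of Theorem 3;*
- *$L$, $k$, $k_1$, $\bar\Lambda/\sigma$ and $1/\alpha$, under the assumptions of Theorem 4.*

**Proof.** In both proofs above, $e_s\ge\varepsilon_0$ for a number $\varepsilon_0=2^{-\operatorname{poly}(L)}$ that does not depend on $c$. Choose the grid so that the rounded vector $\hat\xi$ satisfies $\|\hat\xi-\xi\|D\le\varepsilon_0$. A point that is $e_s$-good for $\hat\xi$ is then $2e_s$-good for $\xi$. After doubling $e_s$ and $G$, both proofs apply with a larger $C_d$. By Markov's inequality, it remains to implement iteration $s$ in time polynomial in $L$, $k$ and $s$.

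*Step 3* solves at most $Nk$ LPs. In particular, the number of stored vectors is polynomial in $L$, $k$ and $s$.

*For Step 1*, form the arrangement in $\mathbb R^d$ of the boundaries of all stored feasibility inequalities and of the hyperplanes on which two stored affine functions of one scenario agree. For fixed $d$, its relatively open cells can be enumerated in polynomial time (Edelsbrunner, 1987). On each cell, the set of admissible leaves of a scenario and the order of their values are constant. Taking a best admissible leaf for each scenario on each cell therefore gives polynomially many selections. One of them is optimal if (MP) is feasible.

For a fixed selection, (MP) has $r_1$ integer variables and is solvable in polynomial time (Lenstra, 1983). One further LP gives a vertex solution.

*In Step 2*, the set $\mathcal F^s$ is the projection of an explicit polyhedron in the variables $x$ and $y_\omega$, $\omega\in\Omega$. Linear programming decides which case applies, and convex quadratic programming finds $\bar x^s$ in polynomial time (Kozlov et al., 1980). An LP dual certificate for (5.1), or for emptiness, consists of multipliers for the slice and one recession direction of $\mathcal D$ for each scenario. Decompose these directions into extreme rays, and reduce the resulting conic combination to $n_1$ or $n_1+1$ inequalities, respectively. Both operations are constructive forms of Carathéodory's theorem and take polynomial time (Schrijver, 1986). ■

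Finally, we show that the rates in Theorem 3 are attained.

**Theorem 6** *Let $d\ge1$, let $\sigma\in(0,1/36]$ be rational, and let $0<\varepsilon\le\sigma/32$. There is an instance satisfying A1–A3 and CR, with $\mathcal P_1=[0,1]^d$, $k=3$ and $\Lambda\le2d$, on which the algorithm needs at least*

$$\frac d2\,(81\sigma)^{-d/2}\ln\frac{\sigma}{16\varepsilon}$$

*iterations for every $\xi\in Q$. This remains true if Step 3 is carried out at arbitrarily chosen points of $\mathcal P_1$.*

**Proof.** For a large integer $n$, let $S=\{0,1/n,\dots,1\}$, and put $\rho=d(1-4\sigma)/2$. The scenarios are the equally likely pairs $(i,\theta)\in\{1,\dots,d\}\times S$. The second-stage problem is

$$\begin{aligned}\min\ &w_1+\rho w_2\\ \text{s.t. }&w_1\ge a^\top x-\tfrac12\|a\|^2\qquad\forall a\in S^d,\\&w_2\ge x_i-\theta-2z,\qquad w_2\ge\theta-x_i-2(1-z),\\&w\in\mathbb R^2,\quad z\in\{0,1\}.\end{aligned}$$

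In standard form it satisfies A1 and CR, and $\Lambda\le\sqrt d+\rho\le2d$. On $\mathcal P_1$, its value is

$$\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,S^d)^2-\rho|x_i-\theta|.$$

Take $\bar c=-\frac12\mathbf 1$. Since $\int_0^1|x_i-\theta|\,d\theta=x_i^2-x_i+\frac12$, we have

$$\Psi(x)=2\sigma\|x-x^*\|^2+\gamma(\xi)+o(1),\qquad x^*=\tfrac12\mathbf 1-\frac{\xi}{4\sigma}\in\big[\tfrac14,\tfrac34\big]^d.$$

Here $\gamma(\xi)$ does not depend on $x$, and $o(1)$ tends to zero as $n\to\infty$, uniformly in $x$ and $\xi$.

The polyhedron $\mathcal D$ is the product of a simplex, for the constraints on $w_1$, and a second polyhedron. Each vertex thus singles out one grid point $a$. If the vertex is optimal at a trial point, then $a$ is a grid point nearest to that trial point.

Suppose that the algorithm stops in iteration $s$. Let $V$ consist of the grid point of the initial vertex and the first $s-1$ trial points, so that $|V|\le s$. Select in each scenario the leaf containing the best value of $z$. By weak duality for the constraints on $w_2$,

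$$\Gamma^s\le\Psi(x)-\tfrac12\operatorname{dist}(x,V)^2+o(1)\qquad\forall x\in\mathcal P_1,$$

uniformly in $V$. Stopping requires $\Gamma^s\ge\min\Psi-\varepsilon$. For large $n$, we conclude that

$$\operatorname{dist}(x,V)^2\le4\sigma\|x-x^*\|^2+4\varepsilon\qquad\forall x\in\mathcal P_1.$$

The shell $\sqrt{\varepsilon/\sigma}\le\|x-x^*\|\le1/4$ lies in $\mathcal P_1$. It is therefore covered by the sets

$$U_y=\{x\mid\|x-y\|\le3\sqrt\sigma\,\|x-x^*\|\},\qquad y\in V\setminus\{x^*\}.$$

Consider the measure with density $\|x-x^*\|^{-d}$ divided by the volume of the unit ball. The shell has measure $\frac d2\ln\frac{\sigma}{16\varepsilon}$. Since $3\sqrt\sigma\le\frac12$, each $x\in U_y$ satisfies

$$\tfrac23\|y-x^*\|\le\|x-x^*\|\le2\|y-x^*\|.$$

Hence $U_y$ lies in a ball of radius $6\sqrt\sigma\,\|y-x^*\|$ and has measure at most $(9\sqrt\sigma)^d$. Comparing measures gives the stated lower bound on $|V|$. ■

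For fixed $d$, Theorem 6 matches the joint dependence on $\sigma$ and $\varepsilon$ in part 2 of Theorem 3. Taking $\sigma=32\varepsilon$ shows that the exponent $d/2$ in part 1 is also optimal.

## 6 Conclusions

The finite termination theorem of Hassanzadeh and Ralphs (2014) rests on exhausting the extreme points and rays of the second-stage dual polyhedron. With perturbed linking costs and complete continuous recourse, we have replaced that count by a bound that is logarithmic in $1/\varepsilon$ and, for fixed $d$, polynomial in $k$ and $\Lambda/\sigma$. A projection step extends the analysis to discontinuous value functions when all first-stage costs are perturbed. For fixed $d$ and $r_1$, the master problems can be included in the accounting. Theorem 1 excludes a corresponding worst-case running time unless P = NP.

Two questions remain open. We have not shown that the dependence on $k$ is optimal, and it would be useful to replace the number of possible nodes by the size of the tree built in a given run. The factor $M^{d+1}$ in Theorem 4 comes from treating every small group of feasibility regions separately, and a finer argument may reduce it.
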